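# Linear Contrastive Learning from $M$ Positives per Anchor: Excess AUC $O(1/M^2)$ in Polynomial Time, with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised contrastive learning takes its negatives from unlabeled data, so some of them are false. Bayesian contrastive learning (BCL) corrects for this with a rank-based posterior. Its hope is that training will then reach the supervised optimum without a parametric model of the scores. We determine how far an efficient algorithm can realize this hope for linear scores on finite-precision features.

We assume a known class prior, and that each anchor's false-negative posterior is some nondecreasing function of a common linear score. That function and the data distribution may change arbitrarily between anchors. With $M$ positives and polynomially many unlabeled samples per anchor, our algorithm comes within $O(1/M^2)$ of the Bayes-optimal supervised macro-AUC. It runs in polynomial time for each fixed $M$ and prior.

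For priors at most $1/2$ this rate is optimal, assuming the hardness of learning Massart halfspaces, which has been derived from subexponential LWE. The gap is purely computational, since one positive suffices statistically. It disappears with two positives when the anchors share a known ROC curve, as they do in the model behind BCL.

## 1 Introduction

Contrastive learning trains a similarity score to place an anchor closer to its positives than to its negatives. Without labels, the negatives are random samples, and the high-scoring ones are ambiguous. For a photograph of a violin, another violin is a *false negative* and should stay close. A cello is a *hard negative* and should be pushed away.

Liu, Wang and Li (2023) address this ambiguity with BCL. They let every anchor have its own unknown score distribution, and they weight each unlabeled sample by a posterior computed from its rank. For a fixed encoder that satisfies their model, they argue that the weighted loss approaches the supervised loss. Their stated aim goes further: learning without labels should find parameters as good as those found with labels. Agreement of loss values at one encoder does not show that any efficient procedure finds such parameters.

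We study that aim directly for linear scores. We allow each anchor an arbitrary monotone relation between score and posterior. The difficulty is that an anchor supplies only $M$ positives, far too few to learn anything accurate about it in dimension $d$. It turns out that $M$ sets the accuracy attainable in polynomial time.

1. **Upper bound.** For a fixed class prior, excess AUC $O(1/M^2)$ is attainable in polynomial time, given polynomially many unlabeled samples per anchor. The error bound does not depend on $d$, and no margin or smoothness condition is needed (Theorem 1).
2. **Lower bound.** For priors at most $1/2$, and under the hardness of learning Massart halfspaces, no polynomial-time algorithm attains $c/M^2$, however many unlabeled samples it draws (Theorem 2).
3. **A shared ROC curve removes the gap.** If the anchors share a known ROC curve, two positives give arbitrarily small excess AUC in fully polynomial time (Theorem 3). BCL's order-statistics model specifies such a curve.

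## 2 Related Work

For a similarity $s$, the reweighted InfoNCE loss is

$$-\log\frac{e^{s(x,x^+)}}{e^{s(x,x^+)}+\sum_{i=1}^N\omega_i e^{s(x,x_i')}} .$$

The original loss has $\omega_i=1$ (van den Oord et al., 2018). Chuang et al. (2020) debias its denominator with extra positives, and Robinson et al. (2021) emphasize hard negatives. BCL and Balmaseda et al. (2025) use weights based on ranks. Luthra et al. (2025) compare supervised and self-supervised losses, and Li et al. (2026) bound retrieval regret by excess contrastive loss. These results do not provide an efficient learner in our setting. On anchors with two candidates, InfoNCE is a convex margin loss, and uniform label noise can drive the minimizers of such losses to chance accuracy (Long and Servedio, 2010).

The closest algorithmic results concern noisy halfspaces. These are learnable under uniform noise (Blum et al., 1998; Cohen, 1997). Under Massart noise, efficient algorithms match the *largest* noise rate rather than the Bayes error (Diakonikolas et al., 2019; Chen et al., 2020). This is essentially unavoidable (Diakonikolas et al., 2022).

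A single anchor in our model is a monotone single-index model. Such models have been learned for Lipschitz links (Kalai, 2004; Kalai and Sastry, 2009) and for Gaussian inputs (Wang et al., 2025). Those works have one link and many labels for it. We have a different link for every anchor and a constant number of positives for each.

Several of our tools come from earlier work:

- Outlier removal is due to Blum et al. (1998) and Dunagan and Vempala (2004).
- Separating hyperplanes obtained by reweighting, including by the inverse margin, appear in Chen et al. (2020) and Chandrasekaran et al. (2025).
- Kalai (2004) exploits the correlation between a monotone link and its index.
- Kong and Valiant (2018) estimate explained variance from too few labels to fit a model.
- Chebyshev approximation and its dual, moment matching, are used as in Wu and Yang (2019).

## 3 The Proposed Method

### 3.1 False Negatives and Hard Negatives

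An anchor $x$ and a candidate $x'$ determine a feature vector $z\in\{-2^b,\dots,2^b\}^d$, with $d\ge2$. The score is $w\cdot z$. Taking $z=\psi(x)\otimes\psi(x')$ gives all bilinear similarities on fixed features $\psi$.

Anchor $x$ has a positive distribution $P_x^+$ and a true-negative distribution $P_x^-$. Its unlabeled distribution is $Q_x=\tau^+P_x^++\tau^-P_x^-$, where $\tau^+=1-\tau^-\in(0,1)$ is known. The posterior probability that an unlabeled sample is a false negative is

$$p_x(z)=\tau^+P_x^+(z)/Q_x(z).$$

**Assumption 1 (Monotone Posterior).** There is a vector $w^*$ such that, for every $x$, we have $p_x(z)=g_x(w^*\cdot z)$ on the support of $Q_x$, for some nondecreasing $g_x$.

The learner draws independent anchors. For each one it sees the feature vectors of at most $M$ independent draws from $P_x^+$, and of any number of independent draws from $Q_x$. It never sees a sample labeled negative.

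We measure the supervised macro-AUC. With $z^\pm\sim P_x^\pm$ and $z,z'\sim Q_x$, antisymmetry of the sign gives

$$\begin{aligned}\mathrm{AUC}(w)-\tfrac12&:=\tfrac12\,\mathbb E\operatorname{sgn}\big(w\cdot(z^+-z^-)\big)=\frac{\mathbb E\operatorname{sgn}(w\cdot(z^+-z))}{2\tau^-}\\&=\frac{\mathbb E\big[(p_x(z)-p_x(z'))\operatorname{sgn}(w\cdot(z-z'))\big]}{4\tau^+\tau^-}.\end{aligned}\tag{1}$$

Thus $w^*$ is optimal among all score functions, linear or not. Write $\mathcal E(w)=\mathrm{AUC}(w^*)-\mathrm{AUC}(w)$.

The middle expression in (1) needs one positive and one unlabeled sample per anchor. By the VC bound, maximizing its empirical version over $O(d/(\tau^-\varepsilon)^2)$ anchors gives $\mathcal E\le\varepsilon$. The only obstacle is computation.

Draw $N$ unlabeled samples for an anchor and sort them by decreasing $w$-score as $z_1,\dots,z_N$. Every draw carries an independent uniform mark that breaks ties. Put $p_i=p_x(z_i)$. By (1),

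$$R(w):=4\tau^+\tau^-\mathcal E(w)=2\,\mathbb E\operatorname*{avg}_{i<j}\,(p_j-p_i)_+ .\tag{2}$$

So the error comes from likely hard negatives that are ranked above likely false negatives.

A *reweighting* assigns weights $\omega_{ij}\ge0$ to the pairs $i<j$. The weights may depend on $x$, $w$ and the list. Its *gain* is

$$S_\omega(w)=\mathbb E\sum_{i<j}\omega_{ij}(p_i-p_j).$$

The order induced by $w^*$ has nonnegative gain under every reweighting. A negative gain therefore refutes $w$, and we will turn it into a separating hyperplane. The ideal weight $\mathbb I[p_i<p_j]$ is unavailable. We can, however, estimate suitable polynomials of degree $M$ in the posteriors without bias.

### 3.2 Calculation of Importance Weights

Fix $\varepsilon\in(0,1)$, and set

$$\varepsilon_0=\tau^+\tau^-\varepsilon,\qquad \delta=\varepsilon_0^2/1024,\qquad L=\lceil 8/\delta\rceil .$$

Split the sorted list into $L$ consecutive *coarse blocks*. Split each of these into $J$ consecutive *fine blocks* of $n$ points, so that $N=LJn$. We take

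$$\lambda_0=\Big\lceil (d+1)\sqrt{2\ln\big(n(d+1)4^b\big)/\delta}\Big\rceil,\qquad J=\lceil32\lambda_0^3/\delta^2\rceil,\qquad n\ge16\lambda_0^4/\delta^2 .$$

The last condition holds once $n$ exceeds a polynomial in $d$, $b$ and $1/\delta$.

Let $\bar p$ and $\tilde p$ be the vectors obtained by averaging $p$ over coarse and fine blocks, respectively. Let $q_k$ be the value of $\bar p$ on coarse block $k$. For vectors indexed by a list or a block, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ use averages rather than sums.

#### 3.2.1 Target Sampling Population

We use three reweightings. Two *residual* reweightings detect variation of the posterior inside blocks. The *order* reweighting detects misordered blocks.

**Residual weights.** Consider a partition into $\ell\ge2$ equal consecutive blocks. Let $\Pi$ be a block-diagonal orthogonal projection, computed from the list, that annihilates the indicator of each block. Suppose $\sum_k|\Pi_{ik}|\le\lambda$ for all $i$. When $j$ lies in the block immediately after that of $i$, put

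$$\omega_{ij}=\frac{\ell}{N^2}\Big(1-\frac{c_i-c_j}{2\lambda}\Big),\qquad c_i=\sum_{k\ne i}\Pi_{ik}p_k .\tag{3}$$

All other weights are zero. Since $|c_i|\le\lambda$, the weights are nonnegative. We use (3) twice:

- On the fine blocks we take $\lambda=\lambda_0$. Here $\Pi$ is centered linear regression on the features after outlier removal, as constructed in Appendix A.2.
- On the coarse blocks we take $\lambda=2$ and $\Pi p=\tilde p-\bar p$.

**Order weights.** The block boundaries of the list divide all marked points into intervals $I_1,\dots,I_L$ of the $w$-order. Put $r_k=\tau^+L\,P_x^+(I_k)$, the population counterpart of $q_k$.

Let $m$ be the largest odd integer not exceeding $M$, and let $T_m$ be the Chebyshev polynomial. Define

$$f(t)=\frac{1-T_m(1-2t)}{2m^2t}=\prod_{a=1}^{(m-1)/2}\Big(1-\frac{t}{\sin^2(a\pi/m)}\Big)^2 .$$

The product shows that $f\ge0$ everywhere and that $f\ge1$ on $(-\infty,0]$. The quotient shows that $tf(t)\le m^{-2}$ on $[0,1]$. Hence

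$$tf(t)\le m^{-2}-(-t)_+\qquad(-1\le t\le1).\tag{4}$$

For $i$ in coarse block $k$ and $j$ in coarse block $l>k$, put

$$\omega_{ij}=f(r_k-r_l)\Big/\binom N2 .\tag{5}$$

Pairs within one block get weight zero.

#### 3.2.2 Actual Sampling Population

The posteriors are not observed, but $p_xQ_x=\tau^+P_x^+$. So for any function $F$ of the sorted list and of positions in it,

$$\begin{aligned}\mathbb E\sum_ip_iF(i)&=\tau^+N\,\mathbb E^+F(i^+),\\ \mathbb E\sum_{i\ne k}p_ip_kF(i,k)&=(\tau^+)^2N(N-1)\,\mathbb E^{++}F(i^+,k^+).\end{aligned}\tag{6}$$

On the right, one or two unlabeled draws are replaced by positives before sorting. The positions of these positives are $i^+$ and $k^+$.

#### 3.2.3 Monte Carlo Importance Sampling

For a norm $\rho$ specified in Algorithm 1, and with $0/0=0$, we need to estimate

$$v_\omega=\mathbb E\sum_{i<j}\omega_{ij}(p_i-p_j)\frac{z_i-z_j}{\rho(z_i-z_j)} .\tag{7}$$

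For (3), the product $\omega_{ij}(p_i-p_j)$ is multilinear of degree two in $p$. We estimate its linear and quadratic parts by (6), on separate anchors.

For (5), one positive handles the factor $p_i-p_j$ through (6). We replace each power $(r_k-r_l)^a$ by the product of $\tau^+L(\mathbb I[z^+\in I_k]-\mathbb I[z^+\in I_l])$ over $a$ further independent positives. This uses $m$ positives in total.

Each resulting estimator is unbiased. It is a linear combination of vectors $(z-z')/\rho(z-z')$, and its absolute coefficients sum to at most $\mathrm{poly}(N)L^{O(M)}$.

> **Algorithm 1.** Start with the unit ball. Repeat steps 1–4 for $T=\mathrm{poly}(d,b)$ rounds, with $\theta$ as in Appendix A.1.
>
> 1. Write the current ellipsoid as $\{a+A^{1/2}u:\|u\|_2\le1\}$. Compute a rational matrix $B$ with $BB^\top\preceq A\preceq4BB^\top$.
> 2. Draw the coordinates of $\zeta$ independently from $\lceil1/\theta\rceil$ equally spaced points spanning $[-1,1]$. Record the candidate $w=a+B\zeta/(d+1)^2$.
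> 3. Put $\rho(v)=|w\cdot v|+\theta^2\|B^\top v\|_1/(d(d+1)^2)$. Estimate the three vectors (7) on fresh anchors.
> 4. Take the estimate $\hat v$ with the smallest $w\cdot\hat v$. If $\hat v=0$, stop. Otherwise update the ellipsoid with the cut $\{w':(w'-w)\cdot\hat v\ge0\}$.
>
> Return the candidate with the largest AUC, estimated by (1) on fresh anchors.

**Complexity.** For fixed $M$, every step takes polynomial time. Only the order weights use more than two positives, and they involve just $L$ blocks. For this reason the exponent of $d$ in the running time does not depend on $M$.

#### 3.2.4 Theoretical Analysis

Assumption 1 is in force throughout.

**Lemma 1 (Finding an Unrefuted Score).** Suppose three reweightings are defined for each $w$, with $\omega_{ij}\le C$. Suppose each $v_\omega$ has an unbiased estimator of the form above, with absolute coefficients summing to at most $C$. Call $w$ *refuted* if one of its gains is at most $-\gamma$. With probability at least $0.95$, Algorithm 1 records an unrefuted candidate. It needs $\mathrm{poly}(d,b,N,C,1/\gamma)$ time and estimator calls.

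*Proof.* See Appendix A.1.

**Lemma 2 (Posterior within Blocks).** If $\mathbb E\|p-\bar p\|^2>4\delta$, then one of the two residual reweightings has gain at most $-\delta^2/(16\lambda_0^3)$.

*Proof.* See Appendix A.2.

Two positives per anchor therefore handle the whole high-dimensional part of the problem. What remains is to order $L$ blocks.

**Theorem 1 (Attainable AUC).** Let $M\ge2$, and let $m$ be the largest odd integer not exceeding $M$. Using at most $M$ positives per anchor, Algorithm 1 returns, with probability at least $0.9$, a vector $w$ with

$$\mathcal E(w)\le\frac1{2\tau^+\tau^-m^2}+\varepsilon .$$

The time and the total number of samples are at most $\mathrm{poly}(d,b)\,\varepsilon_0^{-O(M)}$. A variant with $O(\varepsilon_0^{-6})$ positives per anchor attains $\mathcal E(w)\le\varepsilon$, with the same probability, in time $\mathrm{poly}(d,b,1/\varepsilon_0)$.

*Proof.* See Appendix A.3.

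In an $\eta$-Massart instance, the label of $u$ is the value of a halfspace, flipped with an unknown probability $\eta(u)\le\eta$. Write $\mathrm{OPT}=\mathbb E\,\eta(u)$.

**Assumption 2 (Massart Hardness).** There is an absolute constant $c_0>0$ with the following property. For every sufficiently small constant $\eta>0$, no polynomial-time algorithm attains error $c_0\eta$ with probability $2/3$ on all $\eta$-Massart instances with $\mathrm{OPT}\le2^{-\sqrt{\log d}}$. The algorithm may output any efficiently computable classifier.

Diakonikolas et al. (2022, Theorem 1.2) prove this from the subexponential hardness of Learning with Errors (LWE). They write examples as real vectors. We read their statement, as is customary, with polynomially many bits of precision.

**Theorem 2 (Computational Lower Bound).** Under Assumption 2, there is an absolute constant $c>0$ such that the following holds for every fixed $M\ge1$ and $\tau^+\le1/2$. No $\mathrm{poly}(d,b)$-time learner with $M$ positives per anchor attains $\mathcal E(w)\le c/M^2$ with probability $0.9$ on all instances satisfying Assumption 1.

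*Proof.* See Appendix A.4.

For a fixed prior $\tau^+\le1/2$, and under Assumption 2, the best excess AUC attainable in polynomial time is thus $\Theta(M^{-2})$. Equivalently, a fixed accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ positives per anchor.

We finally add the kind of information that BCL assumes. Let $G_x(u)$ be the largest value of $\tau^+P_x^+(S)$ over sets $S$ of marked points with $Q_x(S)=u$. This function is concave, and its derivative is the decreasing rearrangement of $p_x$. It is the anchor's Bayes ROC curve after a linear change of coordinates.

**Theorem 3 (Shared ROC Curve).** Let $\eta_0=\varepsilon_0^2/(256L)$. Suppose we are given a concave piecewise linear function $G$, with slopes in $[0,1]$, such that $G-\eta_0\le G_x\le G$ for all $x$. Then two positives per anchor suffice to attain $\mathcal E(w)\le\varepsilon$ with probability $0.9$, in time $\mathrm{poly}(d,b,1/\varepsilon_0)$. If the anchors share an unknown curve, the same holds with an extra factor $2^{O(1/\eta_0)}$ in the time.

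*Proof.* See Appendix A.5.

BCL models the positive score density as $\phi\,[1+(2\alpha-1)(2\Phi-1)]$. Here $\phi$ is an anchor-specific density with distribution function $\Phi$. The true-negative density has a minus sign in place of the plus.

Suppose the score $w^*\cdot z$ follows this model. At a threshold with upper $\phi$-tail $v$, the two classes have upper tails $v\pm(2\alpha-1)v(1-v)$. The ROC curve therefore depends only on $\alpha$.

For discrete features we read $\Phi$ as the mid-rank, which replaces the curve by a chord across each tie. Theorem 3 then applies for all $\alpha\in[1/2,1]$ and all $\tau^+$, provided no score value has $Q_x$-mass above $\eta_0/2$.

## 4 Conclusion

For linear scores with anchor-specific monotone posteriors, additional positives are a computational resource. One positive per anchor identifies the supervised optimum. At a fixed prior, a polynomial-time learner with $M$ positives approaches that optimum at rate $M^{-2}$. For priors at most $1/2$, Massart hardness rules out a faster rate. A shared ROC curve removes the gap with two positives.

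The algorithm is theoretical. It does not minimize the BCL loss, its polynomial is large, and we report no experiments. Our two bounds do not match in their dependence on $\tau^+$. It also remains open whether one positive suffices under a shared ROC curve, and whether a shared AUC alone removes the gap.

**Impact Statement.** This work is mathematical, and we foresee no specific societal risk from it.

## Appendix A: Theoretical Analysis

Sections A.1 and A.2 prove the two lemmas. Sections A.3–A.5 prove the three theorems.

### A.1 Proof of Lemma 1

**A ball of optimal vectors.** Consider the inequalities $w'\cdot v\ge1$, over all differences $v$ of feature vectors with $w^*\cdot v>0$. This system is feasible. By Cramer's rule it has a solution of norm at most $2^{\mathrm{poly}(d,b)}$.

After rescaling, the unit ball contains a ball $\mathcal K$ of radius $2^{-\mathrm{poly}(d,b)}$ on which $w'\cdot v\ge0$ for all these $v$. If $p_i>p_j$, then $w^*\cdot(z_i-z_j)>0$. Since the weights are nonnegative,

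$$w'\cdot v_\omega\ge0\qquad\text{for all }w'\in\mathcal K.\tag{8}$$

**The ellipsoid update.** We use the shallow-cut method (Grötschel et al., 1988, Section 3.3). Given $\hat v\ne0$, it produces an ellipsoid containing every point $w'$ of the current one that satisfies

$$\hat v\cdot(w'-a)\ge-\sqrt{\hat v^\top A\hat v}\,/(d+1).$$

The volume shrinks by a factor $e^{-1/\mathrm{poly}(d)}$, and encoding lengths stay polynomial over polynomially many steps. Our cuts qualify because $\|\zeta\|_2/(d+1)^2\le1/(d+1)$. The matrix $B$ comes from an $LDL^\top$ factorization of $A$ with approximate square roots.

Choose $T=\mathrm{poly}(d,b)$ so that after $T$ updates the volume is smaller than that of $\mathcal K$.

**Random candidates have a margin.** Put $\Delta(v)=1-|w\cdot v|/\rho(v)$ for $v\ne0$, and $\Delta(0)=0$. Fix $v\ne0$. Some coordinate of $B^\top v$ has magnitude at least $\|B^\top v\|_1/d$. Condition on all other coordinates of $\zeta$. The event

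$$|w\cdot v|<\frac{\theta\|B^\top v\|_1}{d(d+1)^2}$$

confines the remaining coordinate to an interval of length $2\theta$, so it has probability at most $2\theta$. Outside this event, $\Delta(v)\le\theta$. Thus $\mathbb E_\zeta\Delta(v)\le3\theta$.

Let $\bar\Delta=\mathbb E_x\mathbb E_{z,z'\sim Q_x}\Delta(z-z')$, and take $\theta=\gamma/(480TCN^2)$. By Markov's inequality, $CN^2\bar\Delta\le\gamma/4$ except with probability $1/(40T)$.

For $i<j$ with $z_i\ne z_j$, we have $w\cdot(z_i-z_j)/\rho(z_i-z_j)=1-\Delta(z_i-z_j)$. If $z_i=z_j$, then $p_i=p_j$. Therefore

$$w\cdot v_\omega\le S_\omega(w)+CN^2\bar\Delta\le S_\omega(w)+\gamma/4 .$$

**The cuts are valid.** Each estimator $\xi$ satisfies $|w\cdot\xi|\le C$ and $\|B^\top\xi\|_1\le Cd(d+1)^2/\theta^2$. Average polynomially many copies. By Hoeffding's inequality, except with probability $1/(40T)$, all three estimation errors $e$ satisfy

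$$|w\cdot e|\le\gamma/8,\qquad \|B^\top e\|_1\le\gamma/8.$$

Suppose that $w$ is refuted and that $\mathcal K$ lies in the current ellipsoid. The selected estimate has $w\cdot\hat v\le-5\gamma/8$. So it is nonzero, and the vector it estimates has $w\cdot v_\omega\le-\gamma/2$.

Every $w'\in\mathcal K$ has the form $w+Bu$ with $\|u\|_\infty\le3$. By (8),

$$(w'-w)\cdot\hat v\ge\gamma/2-3\gamma/8>0 .$$

So $\mathcal K$ survives the update.

With probability at least $0.95$, no exceptional event occurs in any round. If every candidate were then refuted, $\mathcal K$ would survive $T$ updates. This contradicts the choice of $T$. ∎

### A.2 Proof of Lemma 2

**The gain of residual weights.** We first show that the weights (3) satisfy

$$\sum_{i<j}\omega_{ij}(p_i-p_j)\le\frac1\ell+\frac{\max_i\Pi_{ii}}{2\lambda}-\frac{\|\Pi p\|^2}{2\lambda}.\tag{9}$$

The constant term of (3) contributes $1/\ell$ times a telescoping sum of block means. This is at most $1/\ell$.

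Let $c'=\Pi p$. Since $0\le c_i'-c_i\le\Pi_{ii}$, replacing $c$ by $c'$ changes the sum by at most $\max_i\Pi_{ii}/(2\lambda)$.

The vector $c'$ has mean zero on each block. So the average of $(c_i'-c_j')(p_i-p_j)$, over $i$ in block $k$ and $j$ in block $k+1$, equals

$$\langle c',p\rangle_k+\langle c',p\rangle_{k+1}=\|c'\|_k^2+\|c'\|_{k+1}^2 ,$$

where subscripts indicate the block. Summing over $k<\ell$ and dividing by $\ell$ gives at least $\|\Pi p\|^2$. This proves (9).

**The projection on a fine block.** For a subset $I$ of the block, let $X_I$ be the matrix with rows $(1,z_i)$, $i\in I$. Let $H$ be the orthogonal projection onto its column space. Start with the whole block. While some $H_{ii}>\lambda_0^2/n$, delete that point and recompute $H$.

The product of the nonzero eigenvalues of $X_I^\top X_I$ is a positive integer. It is at most $e^{\Lambda}$, where $\Lambda=(d+1)\ln(n(d+1)4^b)$. A deletion that preserves the rank multiplies this product by $1-H_{ii}\le e^{-\lambda_0^2/n}$. The rank drops at most $d+1$ times. So the number of deletions is at most

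$$(d+1)(1+n\Lambda/\lambda_0^2)\le\delta n.$$

On the final set $I$, put $\Pi=H-\mathbf 1\mathbf 1^\top/|I|$, and extend it by zero. This orthogonal projection annihilates constants. It satisfies $\Pi_{ii}\le\lambda_0^2/n$, and hence $\sum_k|\Pi_{ik}|\le\sqrt{n\Pi_{ii}}\le\lambda_0$.

**The projection detects variation.** Let $V$ be the variance of $p$ on the block, and $V_I$ its variance on $I$. Then $V\le V_I|I|/n+\delta$. We claim that, on this block,

$$\|\Pi p\|^2\ge\frac{(V-\delta)_+^2}{4\lambda_0^2}.\tag{10}$$

We may assume $V_I>0$, so that $w^*\cdot z_i$ is nonconstant on $I$. Let $s$ be this score, standardized to mean zero and variance one on $I$. Since $\Pi s=s$, we have $|s_i|\le\sqrt{\Pi_{ii}|I|}\le\lambda_0$.

By Assumption 1, any two sets $\{p>t\}$ and $\{s>t'\}$ are nested. Nested events with probabilities $a\le a'$ have covariance $a(1-a')$. This is at least the product of their variances. Integrating over $t$ and $t'$, under the uniform distribution on $I$, gives

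$$\operatorname{Cov}(p,s)\ge\tfrac12\mathbb E|p_i-p_j|\cdot\tfrac12\mathbb E|s_i-s_j|\ge V_I\cdot\frac1{2\lambda_0}.$$

Here $i$ and $j$ are independent, and the last step uses $|p_i-p_j|\le1$ and $|s_i-s_j|\le2\lambda_0$.

Since $s$ lies in the range of $\Pi$, we have $\|\Pi p\|^2\ge(|I|/n)\operatorname{Cov}(p,s)^2$. This proves (10).

**Conclusion.** We have $\|p-\bar p\|^2=\|p-\tilde p\|^2+\|\tilde p-\bar p\|^2$. So one of these two terms has expectation above $2\delta$.

If it is the first, then (10) and Jensen's inequality give $\mathbb E\|\Pi p\|^2\ge\delta^2/(4\lambda_0^2)$ for the fine projection. By (9), the gain is at most

$$\frac1{LJ}+\frac{\lambda_0}{2n}-\frac{\delta^2}{8\lambda_0^3}\le-\frac{\delta^2}{16\lambda_0^3}.$$

If it is the second, use the coarse projection, whose diagonal entries are at most $1/n$. Its gain is at most $1/L+1/(4n)-\delta/2\le-\delta/4$. ∎

### A.3 Proof of Theorem 1

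Let $S$ range over the initial segments of the $w$-order, and put

$$D=\sup_S\Big(\Big|\tau^+P_x^+(S)-\frac1N\sum_{i:z_i\in S}p_i\Big|+\Big|Q_x(S)-\frac{\#\{i:z_i\in S\}}N\Big|\Big).$$

Symmetrization and Doob's maximal inequality give $\mathbb ED=O(N^{-1/2})$, with an absolute constant. Also $|r_k-q_k|\le2LD$ for every $k$.

Suppose $R(w)>2/m^2+\varepsilon_0$. We show that $w$ is refuted. By Lemma 2, we may assume $\mathbb E\|p-\bar p\|^2\le4\delta$. Then (2) gives

$$\mathbb E\operatorname*{avg}_{i<j}(\bar p_j-\bar p_i)_+\ge\frac{R(w)}2-4\sqrt\delta=\frac{R(w)}2-\frac{\varepsilon_0}8 .\tag{11}$$

The weights (5) are constant on each pair of blocks. So we may replace $p$ by $\bar p$ in their gain.

The coefficients of $f$ have size $2^{O(M)}$, so $f$ is $L^{O(M)}$-Lipschitz on $[-L,L]$. Replacing $r$ by $q$ therefore changes the gain by at most $L^{O(M)}/\sqrt N$. Choose $n$ large enough that this is at most $\varepsilon_0/8$. By (4) and (11),

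$$S_\omega(w)\le\frac1{m^2}-\frac{R(w)}2+\frac{\varepsilon_0}4\le-\frac{\varepsilon_0}4 .$$

Apply Lemma 1 with $\gamma=\delta^2/(16\lambda_0^3)$. With probability at least $0.95$, some candidate has $R(w)\le2/m^2+\varepsilon_0$. For this candidate,

$$\mathcal E(w)\le\frac1{2\tau^+\tau^-m^2}+\frac\varepsilon4 .$$

Estimate the AUC of every candidate to within $\varepsilon/4$, with total failure probability $0.05$. Selecting the best one loses at most $\varepsilon/2$ more. The quantities $N$, $C$ and $1/\gamma$ are all at most $\mathrm{poly}(d,b)\,\varepsilon_0^{-O(M)}$. This proves the first assertion.

For the variant, let $\hat r_k$ be $\tau^+L$ times the fraction of $M-1$ independent positives that fall in $I_k$. In (5), replace $f(r_k-r_l)$ by the conditional probability that $\hat r_k<\hat r_l$, given the anchor and the list. The indicator of this event is a bounded unbiased estimate of it.

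For real $t$ and $\hat t$, we have $t\,\mathbb I[\hat t<0]\le-(-t)_++|\hat t-t|$. Also $\mathbb E|\hat r_k-r_k|\le L/\sqrt{M-1}$. So, whenever (11) holds,

$$S_\omega(w)\le-\frac{R(w)}2+\frac{\varepsilon_0}8+\frac{2L}{\sqrt{M-1}}+O\Big(\frac L{\sqrt N}\Big).$$

Take $M$ and $N$ to be at least a large constant times $L^2/\varepsilon_0^2=O(\varepsilon_0^{-6})$. Then every $w$ with $R(w)>\varepsilon_0$ is refuted. Now $N$, $C$ and $1/\gamma$ are polynomial in $d$, $b$ and $1/\varepsilon_0$, and we conclude as before. ∎

### A.4 Proof of Theorem 2

Suppose such a learner exists, and put $\kappa=32c$. We take $c$ small enough that $\kappa\le1/48$ and $34\kappa\le c_0$.

Append a constant coordinate to the Massart examples, shift the threshold slightly, and rescale. We may then assume that the examples are integer vectors $u$, with true label $\sigma(u)=\operatorname{sgn}(w^*\cdot u)\ne0$.

**Step 1: anchors with two candidates.** For $\beta\in[-1,1]$, define an anchor $(u,\beta)$ by

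$$Q(\pm u)=\tfrac12,\qquad P^+(\pm u)=\tfrac12(1\pm\beta).$$

Its posterior is $p(\pm u)=\tau^+(1\pm\beta)$, which is at most $1$ because $\tau^+\le1/2$. It satisfies Assumption 1 when $\beta\sigma(u)\ge0$. In that case, by (1), its excess AUC is at least $|\beta|/4$ whenever $\operatorname{sgn}(w\cdot u)\ne\sigma(u)$.

If $\beta$ is random given $u$, the law of the observed samples depends only on the first $M$ moments of $\beta$. We write $\mu\equiv\nu$ when two measures have the same moments of orders $0,\dots,M$.

**Step 2: matching moments.** Let $a=1/(8M^2)$, and let $\mu_-$ be uniform on $[-2a,-a]$.

Interpolate at the $M+1$ extremal points of $T_M(1-2t)$ in $[0,1]$. At a point $-t<0$, the absolute values of the Lagrange basis polynomials sum to $T_M(1+2t)$. For $t\le2a$,

$$T_M(1+2t)\le\cosh(2M\sqrt t)\le\cosh1<2 .$$

Averaging over $\mu_-$ gives a signed measure $\nu=\nu_+-\nu_-$ on $[0,1]$, with $\nu\equiv\mu_-$ and total variation at most $2$. Its total mass is $1$, so $\nu_-$ has mass $s\le1/2$. Define the probability measure

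$$\mu_+=\nu_-+(1-s)\delta_1,$$

where $\delta_1$ is the point mass at $1$. For $0\le t\le1/2$,

$$(1-t)\mu_++t\mu_-\equiv t\nu_++(1-2t)\nu_-+(1-t)(1-s)\delta_1 .\tag{12}$$

The right side is a probability measure on $[0,1]$ with mean at least $1/4\ge a$.

The moment matrix of $\mu_-$ is invertible, so $\mu_+\equiv h\mu_-$ for some polynomial $h$. Put $\eta_M=1/(1+\max_{[-2a,-a]}|h|)$. For $0\le t\le\eta_M$,

$$(1-t)\mu_-+t\mu_+\equiv(1-t+th)\,\mu_- .\tag{13}$$

The right side is a probability measure on $[-2a,-a]$.

**Step 3: a learner for asymmetric noise.** Call a distribution of labeled examples $(u,y)$ *admissible* if its flip probability is at most $1/2$ where $\sigma=+1$, and at most $\eta_M$ where $\sigma=-1$.

Given an example, draw $\beta\sim\mu_y$ and give the learner samples from the anchor $(u,\beta)$. The sampling probabilities are fixed computable constants, so this can be done with negligible error.

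By (12) and (13), the resulting data have the law of an instance that satisfies Assumption 1. In that instance, $\mathbb E[\,|\beta|\mid u]\ge a$ for every $u$. By Step 1, a successful output satisfies

$$\Pr\big[\operatorname{sgn}(w\cdot u)\ne\sigma(u)\big]\le\frac4a\cdot\frac c{M^2}=\kappa .$$

If $\mathrm{OPT}=o(1)$, repetition and validation therefore give a halfspace with classification error at most $2\kappa$, with probability $1-o(1)$.

**Step 4: reducing the error to $O(\kappa\eta)$.** Fix a small constant $\eta\le\min(\eta_M,1/4)$, and take an instance from Assumption 2. Conditioning on a region of constant probability preserves both the Massart condition and $\mathrm{OPT}=o(1)$.

Suppose that within such a region $\Pr[y=-1]\le r$, where $2\eta\le r\le2/3$. Keep every example labeled $-1$, and keep each example labeled $+1$ with probability $r$. The resulting distribution is admissible:

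- Where $\sigma=+1$, its flip probability is at most $\eta/(\eta+r(1-\eta))\le1/2$.
- Where $\sigma=-1$, its flip probability is at most $\eta$.

The retained mass lies in $[r,2r]$, so $\mathrm{OPT}$ remains $o(1)$. Step 3 gives a classifier $\chi$ such that, within the region,

$$\Pr[y=-1,\ \chi=+1]+r\Pr[y=+1,\ \chi=-1]\le4\kappa r .$$

The subregion $\{\chi=+1\}$ therefore has relative mass at least $1/3-4\kappa\ge1/4$. Within it, $\Pr[y=-1]\le16\kappa r\le r/3$.

In any region we can start with $r=2/3$, after estimating the label frequencies and exchanging the labels if necessary. Repeat the step with $r\leftarrow\max(r/3,2\eta)$, ending with one step at $r=2\eta$. This yields a subregion of relative mass $\eta^{O(1)}$ on which a constant prediction has error at most $32\kappa\eta$.

Assign that prediction, remove the subregion, and continue on the remainder. Estimating masses by sampling, we can stop with remaining mass at most $2\kappa\eta$, having started each pass with mass at least $\kappa\eta$.

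The number of calls to the learner is a constant. The final classifier has error at most $34\kappa\eta\le c_0\eta$, which contradicts Assumption 2. ∎

### A.5 Proof of Theorem 3

Keep the two residual reweightings, and replace the order weights as follows. For $k<L$, let $U_k=I_1\cup\dots\cup I_k$. Let $\theta_k\in[0,1]$ be a supergradient of $G$ at $k/L$. Define

$$f_k=G(k/L)+\theta_k\big(Q_x(U_k)-k/L\big)-\tau^+P_x^+(U_k).$$

Since $\tau^+P_x^+(U_k)\le G_x(Q_x(U_k))\le G(Q_x(U_k))$, concavity gives $f_k\ge0$.

Put $\omega_{ij}=f_kL^2/N^2$ when $i$ is in coarse block $k$ and $j$ is in block $k+1$. All other weights are zero. One fresh positive and one fresh unlabeled sample estimate $f_k$ without bias. A second positive handles $p_i-p_j$ through (6). The gain is

$$S_\omega(w)=\mathbb E\sum_{k<L}f_k(q_k-q_{k+1}).$$

Let $e_k=G_x(k/L)-(q_1+\dots+q_k)/L$. With $D$ as in Appendix A.3,

$$|f_k-e_k|\le\eta_0+D,\qquad e_0=0,\qquad |e_L|\le D.$$

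Let $\pi$ be the vector that equals $L\,[G_x(k/L)-G_x((k-1)/L)]$ on coarse block $k$. It is nonincreasing along the list. Summation by parts gives

$$\begin{aligned}\sum_{k<L}e_k(q_k-q_{k+1})+e_Lq_L&=\langle\pi-\bar p,\bar p\rangle\\&=\tfrac12\big(\|\pi\|^2-\|\bar p\|^2-\|\pi-\bar p\|^2\big).\end{aligned}$$

The entries of $\pi$ are block averages of the decreasing rearrangement of $p_x$. Hence $\|\pi\|^2\le\mathbb E[\|p\|^2\mid x]$. Also $\|p\|^2-\|\bar p\|^2=\|p-\bar p\|^2$. It follows that

$$S_\omega(w)\le\tfrac12\mathbb E\|p-\bar p\|^2-\tfrac12\mathbb E\|\pi-\bar p\|^2+L(\eta_0+\mathbb ED).\tag{14}$$

Suppose $R(w)>\varepsilon_0$. By Lemma 2, we may assume $\mathbb E\|p-\bar p\|^2\le4\delta=(\varepsilon_0/16)^2$.

Since $\pi$ is nonincreasing, $(p_j-p_i)_+\le|p_i-\pi_i|+|p_j-\pi_j|$ for $i<j$. By (2), this gives $R(w)\le4\,\mathbb E\|p-\pi\|$. The triangle inequality and Jensen's inequality then yield $\mathbb E\|\pi-\bar p\|^2\ge(3\varepsilon_0/16)^2$.

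Choose $n$ so that $\mathbb ED\le\eta_0$. Then (14) gives

$$S_\omega(w)\le-\frac{\varepsilon_0^2}{64}+2L\eta_0=-\frac{\varepsilon_0^2}{128}.$$

So every $w$ with $R(w)>\varepsilon_0$ is refuted. Lemma 1 and validation complete the proof as in Appendix A.3, with all parameters polynomial in $d$, $b$ and $1/\varepsilon_0$.

Finally, suppose the common curve is unknown, and put $h=1/\lceil2/\eta_0\rceil$. Round the curve's values at multiples of $h$ upward to multiples of $h$. Add $h$ and take the least concave majorant. The result is a valid choice of $G$.

The rounded increments lie in $\{0,h\}$, so there are at most $2^{1/h}$ possibilities. Run the algorithm for each of them, and validate all the candidates together. ∎
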